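# Stirred NEO: Polynomial-Time Integration and Sampling on One Deterministic Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-equilibrium orbit (NEO) samplers draw a point from a simple distribution, move it with an invertible deterministic map, and reweight its orbit. We show that such a method can have polynomial cost in the dimension. The usual conformal Hamiltonian transform does not achieve this: it needs exponentially many orbits, even on well-conditioned log-concave targets. A small change removes the obstruction. At prescribed times, we negate one momentum coordinate or shift the momentum coordinates cyclically, following an explicit schedule that does not depend on the target. For every smooth log-concave target, one orbit of polynomial length, started from one Gaussian point, then gives an unbiased estimate of the normalizing constant with mean relative error $\epsilon$, and a sample within $\epsilon$ of the target in total variation. The general theorem also covers multimodal targets. The main tool is a mean ergodic theorem along one explicit word of polynomial length, valid for all tuples of noncommuting isometries. The polynomials obtained have very large degree.

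## 1 Introduction

Let $\pi=\rho\,\mathrm L/Z$ be a probability density, where $\rho$ is easy to sample and $\mathrm L$ can be evaluated. We wish to estimate $Z$ and to draw from $\pi$. For log-concave targets, both tasks have polynomial complexity in the dimension (Lovász and Vempala, 2006; Ge et al., 2020). For annealed importance sampling (Neal, 2001), Guo et al. (2025) replaced log-concavity by a bound on the Wasserstein action of the annealing path. These algorithms run Markov chains, and their analysis relies on fresh noise at each step.

Another line of work puts all the randomness in the initial point. Neal (2005) proposed to cool a Hamiltonian system by damping its momentum, so that volume contracts at a known rate. Rotskoff and Vanden-Eijnden (2019) introduced non-equilibrium importance sampling (NEIS), which reweights entire damped trajectories. They argued that, for a single well and vanishing friction, one trajectory determines the density of states, and that the method scales well with the dimension. Thin et al. (2021) gave an exactly unbiased discrete-time version, NEO-IS, and built the sampler NEO-MCMC on it.

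The promise of good scaling has, to our knowledge, not been established for any general class of targets. The bounds of Thin et al. involve moments of the orbit weights, whose growth with the dimension is left open. Cao and Vanden-Eijnden (2022) proved that zero-variance flows exist, but their construction solves a Poisson equation involving the normalized target. Related deterministic samplers assume that their dynamics is ergodic (Ver Steeg and Galstyan, 2021; Xu et al., 2023). Xu and Campbell (2025) avoid this assumption by composing random maps, and prove asymptotic exactness.

We construct a deterministic transform for which the promise holds. Our contributions are the following.

**(i)** With the conformal Hamiltonian transform, NEO-IS needs $e^{\Omega(d)}$ orbits on simple log-concave targets, for all step sizes, frictions and orbit weights (Theorem 1).

**(ii)** We prove a mean ergodic theorem with a polynomial rate along one explicit word. It holds simultaneously for all isometries of all Hilbert spaces (Theorem 2).

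**(iii)** We use this word to stir the momentum. The resulting transform is one fixed diffeomorphism with constant Jacobian, and it needs no training. We bound the errors of NEO-IS and NEO-MCMC under conditions on the energy landscape alone, without any ergodic hypothesis (Theorems 3 and 4). One orbit of polynomial length suffices for every smooth log-concave target (Corollary 6).

These results separate polynomial from exponential cost for deterministic orbits. They do not improve on the running times of randomized algorithms.

## 2 Stirred NEO-IS algorithm

We work on $\mathbb R^{2d}$, with points $x=(q,p)$, and take $\rho$ and $\mathrm L$ positive. Let $\mathrm T$ be a $C^1$-diffeomorphism, write $J$ for absolute Jacobian determinants, and let $(\varpi_k)_{k\in\mathbb Z}$ be nonnegative and finitely supported, with $\varpi_0>0$. Given independent $X^1,\dots,X^N\sim\rho$, the NEO-IS estimator is $\widehat Z_{X^{1:N}}=N^{-1}\sum_i\widehat Z_{X^i}$, where

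$$
\widehat Z_x=\sum_k w_k(x)\,\mathrm L(\mathrm T^kx),\qquad
w_k(x)=\frac{\varpi_k\,\rho(\mathrm T^kx)J_{\mathrm T^k}(x)}{\sum_j\varpi_{k-j}\,\rho(\mathrm T^jx)J_{\mathrm T^j}(x)} .\tag{1}
$$

It is unbiased because, for every measurable $f\ge0$ (Thin et al., 2021, Eq. (2)),

$$
\int\sum_k w_k(x)f(\mathrm T^kx)\,\rho(x)\,dx=\int f\rho .\tag{2}
$$

**Conformal Hamiltonian transform.** For a potential $U$, a step size $h>0$ and a friction $\gamma>0$, set

$$
H(q,p)=U(q)+|p|^2/2,\qquad \mathrm T_h(q,p)=(q+hp',p'),\quad p'=e^{-\gamma h}p-h\nabla U(q).
$$

This map has an explicit inverse and Jacobian $e^{-\gamma hd}$. On its own, it suffers from the curse of dimensionality.

**Theorem 1.** *Let $\mu_1,\mu_2$ be rotation-invariant densities on $\mathbb R^2$. Suppose that, for independent $Y_i\sim\mu_i$, the law of $|Y_1|/|Y_2|$ differs from its law for two standard Gaussians. For $d$ divisible by 4, let*

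$$
\pi=(\mu_1\otimes\mu_2)^{\otimes d/4}\otimes\mathrm N(0,\mathrm I_d),\qquad \rho=\mathrm N(0,\sigma^2\mathrm I_d)\otimes\mathrm N(0,\sigma'^2\mathrm I_d).
$$

*Let $U$ be any $C^2$ function that depends on $q$ only through the norms of its planar blocks, and let $\mathrm T=\mathrm T_h$. There is $c_0>0$, depending only on $\mu_1,\mu_2$, such that for all $h,\gamma,\sigma,\sigma',\varpi$ and $N$,*

$$
\mathbb P\big(\widehat Z_{X^{1:N}}/Z\ge e^{-c_0d}\big)\le (N+1)e^{-c_0d}.
$$

See Appendix A.2 for the proof. The theorem applies to Gaussians with variances 1 and 2. It also applies when $\mu_1=\mu_2$ is a smooth, strongly log-concave density close enough to the uniform law on a disc. The position marginal is then isotropic, so whitening does not help.

The cause is that ratios of angular momenta are conserved for every friction. Thus energy need not be the only slow variable in a single well, as the argument of Rotskoff and Vanden-Eijnden requires. Mixing the momentum at fixed energy is a known remedy for such symmetries. Robnik et al. (2023) use random bounces, and to our recollection Neal (2005) already suggests mixing the momenta. The difficulty is to find one deterministic rule that works for all potentials in polynomial time.

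**A universal word.** From now on, $C$ denotes absolute constants.

**Theorem 2.** *For $r\ge2$ and $\delta\in(0,1)$, there is an explicit word $a_1\cdots a_n$ over $\{1,\dots,r\}$, with $n\le(2r/\delta)^C$, that has the following property. For all invertible linear isometries $\mathcal O_1,\dots,\mathcal O_r$ of any real Hilbert space, the average*

$$
\mathcal M=\frac1n\sum_{k=0}^{n-1}\mathcal O_{a_1}\cdots\mathcal O_{a_k}
$$

*satisfies $\|\mathcal M(\mathcal O_a-\mathrm I)\|\le\delta$ for every letter $a$.*

See Appendix A.3. For one isometry, this is the telescoping step in von Neumann's ergodic theorem. Our word concatenates all outputs of the generator of Impagliazzo et al. (1994), built with expanders of constant degree.

The closest results are universal traversal sequences for consistently labelled graphs (Hoory and Wigderson, 1993; Rozenman and Vadhan, 2005) and the analysis of this generator for permutation branching programs (Hoza et al., 2021; see also Cohen et al., 2026). The former have length depending on the graph. The width-independent bounds of Hoza et al. concern the endpoint of a walk, and use superpolynomially many seeds at polynomially small error. We reach polynomial length by estimating time averages directly. Deterministic drivers for Markov chains were also studied by Dick et al. (2016), whose drivers are not explicit and depend on the chain.

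**Stirred transform.** Let $g_1$ be the identity, let $g_2$ negate $p_1$, and let $g_3$ shift the coordinates of $p$ cyclically. None of them changes $q$. Given an integer $R$, put $\eta=R^{-c}$, where $c$ is a large absolute integer. Take the word of Theorem 2 with $r=3$ and $\delta=\eta^{10}$, and set

$$
m=n\eta^{-5},\qquad h=\eta^{10}/n,\qquad \gamma=\eta^5/(dn),\qquad K=\eta^{-11},
$$

$$
\mathrm S_a=\mathrm T_h^m\circ g_a,\qquad \mathrm T=\mathrm S_{a_n}\circ\cdots\circ\mathrm S_{a_1}.\tag{3}
$$

The Jacobian of $\mathrm T$ is $e^{-\kappa}$, with $\kappa=\gamma hdmn=\eta^{10}$. The map does not extract random bits from the digits of $x$: if $U$ is a quadratic form, $\mathrm T$ is linear.

> **Algorithm 1: Stirred NEO-IS**
> 1. Draw $X^1,\dots,X^N$ independently from $\rho$.
> 2. Compute $\mathrm T^kX^i$ for $|k|\le K$, with $\mathrm T$ given by (3).
> 3. Return $\widehat Z_{X^{1:N}}$, using $\varpi_k=\mathbf 1\{0\le k\le K\}$.

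Each orbit costs $2Knm\le R^C$ gradient evaluations, in exact arithmetic.

Let $V(E)$ be the volume of $\{H\le E\}$, let $\mathsf u_E$ be the uniform density on this set, and let $\nu_E(q)\propto(E-U(q))_+^{d/2}$ be its position marginal. We fix an accuracy $\epsilon$ and three energies such that

$$
6\le d\le R,\qquad 1/R\le\epsilon\le1/20,\qquad 1/R\le E_0\le E_1,\qquad E_1/\epsilon\le E_2\le R .
$$

**H1.** $U$ is $C^2$, $\min U=0$, $\|\nabla^2U\|\le R$, and $\{U\le E_2+1\}$ has diameter at most $R$.

**H2.** There are functions $\ell,\lambda\ge0$ on $[E_0,E_2]$, with $\int\ell\le R$ and $\int\lambda\le\Lambda\le\log R$, such that for almost every $E$ some vector field $u_E$ satisfies $\|u_E\|_{L^2(\nu_E)}\le\ell(E)$ and

$$
\partial_E\nu_E+\operatorname{div}(\nu_Eu_E)\ge-\lambda(E)\,\nu_E\quad\text{as distributions on }\mathbb R^d.\tag{4}
$$

**H3.** There are measures $\alpha$ on $[E_0,E_1]$ and $\alpha'$ on $[E_1/\epsilon,E_2]$, each of mass at least $1-\epsilon$, such that $\pi\ge\int\mathsf u_E\,\alpha(dE)$ and $\rho\ge\int\mathsf u_E\,\alpha'(dE)$.

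When $\Lambda=0$, (4) is the continuity equation, and H2 bounds the Wasserstein length of the curve $(\nu_E)$. This is a microcanonical analogue of the condition of Guo et al. (2025). The term $\lambda$ lets a mode gain mass during cooling without transport. H3 says that the target is cold, the proposal is hot, and both are essentially decreasing functions of $H$. Section 4 verifies the assumptions with Gaussian proposals.

**Theorem 3.** *Assume H1–H3, and let $X\sim\rho$.*

*(a) We have $\mathbb E(\widehat Z_X/Z-3e^\Lambda)_+\le2\epsilon$, and for every $N$,*

$$
\mathbb E\big|\widehat Z_{X^{1:N}}/Z-1\big|\le4\epsilon+\sqrt{3e^\Lambda/N}.
$$

*(b) If $\Lambda=0$, one orbit suffices: $\mathbb E|\widehat Z_X/Z-1|\le25\epsilon$.*

*(c) If $\Lambda=0$, let $2E_0\le E\le E'\le E_2$ and $k=\lfloor\kappa^{-1}\log(V(E')/V(E))\rfloor$. Then $k\le K$, and the image of $\mathsf u_{E'}$ under $\mathrm T^k$ is within $4\epsilon$ of $\mathsf u_E$ in total variation.*

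Part (b) is the one-trajectory prediction of Rotskoff and Vanden-Eijnden, proved for the stirred dynamics. Part (c) shows that powers of $\mathrm T$ are explicit approximate transport maps.

The proof is in Appendix A.4, and its idea is simple when $\Lambda=0$. One application of $\mathrm T$ lowers the energy by about $\kappa$ times the time average of $|p|^2/d$. By (4), the difference between $|p|^2/d$ and $V/V'$ is approximately a combination of increments under the maps $\mathrm S_1$ and $g_a$. Theorem 2 makes the time averages of these increments small. Hence $\log V(H)$ drops by about $\kappa$, which matches the contraction of volume.

## 3 Stirred NEO-MCMC algorithm

Let $Q(x,\cdot)$ select the point $\mathrm T^kx$ with probability $w_k(x)\mathrm L(\mathrm T^kx)/\widehat Z_x$. We use NEO-MCMC as defined by Thin et al. (2021), with the transform and weights of Algorithm 1. At iteration $t$, it adds $N-1$ fresh draws from $\rho$ to the current point $Y_{t-1}$. It chooses $Y_t$ among these $N$ points with probabilities proportional to $\widehat Z$, and outputs a draw from $Q(Y_t,\cdot)$.

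**Theorem 4.** *Assume H1–H3.*

*(a) If $\Lambda=0$, then $\|\rho Q-\pi\|_{\rm TV}\le13\epsilon$.*

*(b) In general, take $N=\lceil14e^\Lambda\rceil$ and $Y_0\sim\rho$. The output at iteration $t\ge1$ is within $2^{-t}+(10t+2)\epsilon$ of $\pi$ in total variation.*

See Appendix A.5. In case (a), a sample is obtained by choosing one point on one orbit.

## 4 Applications

The proofs for this section are in Appendix A.6.

**Local Poincaré inequalities.** A measure has Poincaré constant at most $A$ if $\operatorname{Var}f\le A\int|\nabla f|^2$ for all $f\in C_c^\infty(\mathbb R^d)$.

**Lemma 5.** *Assume H1 and fix $E\in[E_0,E_2]$. Partition $\mathbb R^d$ into finitely many cells $\mathsf C$ of positive $\nu_E$-mass. If each $\nu_E(\cdot\mid\mathsf C)$ has Poincaré constant at most $A$, then (4) holds with*

$$
\ell(E)=4R^6\sqrt A,\qquad\lambda(E)=\max_{\mathsf C}\{-\partial_E\log\nu_E(\mathsf C)\},
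$$

*where the cell is held fixed in the derivative.*

The partition may depend on $E$. Neither the number of cells nor the barriers between them enter these formulas. If the cells are exchanged by isometries preserving $U$, as in label switching, then $\lambda=0$.

**Log-concave targets.** Let $6\le d\le M$ and $\epsilon\le1/20$. (Smaller dimensions can be padded with Gaussian coordinates.) Let $U_*$ be convex and $C^2$, with

$$
U_*\ge U_*(0)=0,\qquad\|\nabla^2U_*\|\le M,\qquad U_*(q)\ge1\ \text{ for }|q|=M.
$$

After centring at a mode, every log-concave density whose logarithm has a bounded continuous Hessian admits such an $M$.

Fix a convex $C^2$ function $\varphi$ with $\varphi(t)=t_+$ for $|t|\ge1$, and set

$$
A=1+\frac{4M^3(d+1)^2}{\epsilon^2},\qquad U_\infty(q)=M|q|^2-A,\qquad U=U_\infty+\varphi(U_*-U_\infty),\qquad\beta=\frac{\epsilon}{2A}.
$$

Thus $U$ equals $U_*$ on the bulk of the target and is quadratic far away. It is used only in the dynamics.

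**Corollary 6.** *Let $\rho\mathrm L=e^{-U_*(q)-|p|^2/2}$, with the Gaussian proposal $\rho\propto e^{-\beta(M|q|^2+|p|^2/2)}$. For a suitable $R\le(M/\epsilon)^C$, one orbit of Algorithm 1 uses at most $(M/\epsilon)^C$ evaluations of $U_*$ and $\nabla U_*$, and*

$$
\mathbb E\widehat Z_X=Z,\qquad\mathbb E|\widehat Z_X/Z-1|\le25\epsilon,\qquad\|\rho Q-\pi\|_{\rm TV}\le13\epsilon .
$$

*The proposal, the word and all tuning parameters depend only on $(d,M,\epsilon)$.*

For the log-concave targets of Theorem 1, these $\rho$ and $U$ satisfy the hypotheses of that theorem. Deleting the maps $g_a$ from (3) therefore turns polynomial cost into exponential cost.

**Gaussian mixtures.** The next result covers the benchmark MG25 of Thin et al., with $j=2$, after its common covariance is whitened.

**Corollary 7.** *Let $6\le d\le M$ and $\epsilon\le1/20$. Let $\pi\propto e^{-H}$, where $e^{-U}$ is proportional to a finite mixture of Gaussians with identity covariance. Suppose the means have norm at most $M$ and lie in a linear subspace of dimension $j$, which need not be known. With an isotropic Gaussian proposal, Algorithm 1 achieves $\mathbb E|\widehat Z_{X^{1:N}}/Z-1|\le5\epsilon$ at total cost $(M/\epsilon)^{C(j+1)}$.*

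## 5 Conclusion

Damped Hamiltonian dynamics, stirred by a fixed sequence of signed permutations, integrates and samples log-concave distributions in polynomial time. Two limitations remain. The exponents are enormous: our word alone has length of order $\delta^{-323}$. Also, we control the first absolute moment of the error, and not its variance. Natural next questions are the shortest possible length in Theorem 2, and whether a target-independent schedule can control the variance as well.

## A Proofs

### A.1 Additional notation

Total variation is the supremum over Borel sets. In Appendix A.4, **$O(a)$ denotes a quantity of norm at most $R^Ca$**, where $C$ is absolute and does not depend on $c$. Since $\eta=R^{-c}$, any finite number of requirements such as $O(\eta^{1/2})\le\epsilon$ hold once $c$ is large enough. This is how $c$ is chosen.

### A.2 Proof of Theorem 1

Let $(q^i,p^i)$ be the planar blocks and put $\mathcal J_i=\det(q^i,p^i)$. Since $\nabla_{q^i}U$ is parallel to $q^i$, we have $\mathcal J_i\circ\mathrm T_h=e^{-\gamma h}\mathcal J_i$. Hence the $d/4$ variables $\xi_l=\log|\mathcal J_{2l-1}/\mathcal J_{2l}|$ are invariant.

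Under either $\rho$ or $\pi$, they are i.i.d. Moreover, $\xi_1$ is the sum of $\log(|q^1|/|q^2|)$ and the logarithm of the modulus of an independent standard Cauchy variable. The second summand has characteristic function $1/\cosh(\pi t/2)$, which never vanishes. So the two laws of $\xi_1$ differ. Neither depends on $d,\sigma,\sigma'$.

Choose a Borel set to which these laws give different masses, and apply Hoeffding's inequality to the fraction of the $\xi_l$ lying in it. This gives an invariant set $\mathsf A$ with $\rho(\mathsf A)\le e^{-2c_0d}$ and $\pi(\mathsf A^c)\le e^{-2c_0d}$. By (2) and invariance,

$$
\mathbb E[\widehat Z_X\mathbf 1_{\mathsf A^c}(X)]=Z\pi(\mathsf A^c).
$$

A union bound over the events $X^i\in\mathsf A$ and Markov's inequality bound the stated probability by $Ne^{-2c_0d}+e^{-c_0d}$. ∎

### A.3 Proof of Theorem 2

**Construction.** For every $k$, the Margulis–Gabber–Galil graph is an explicit undirected 8-regular multigraph on $k^2$ vertices. Its random walk operator has norm at most $5\sqrt2/8$ on functions of mean zero (Hoory et al., 2006, Theorem 8.2). Note that $(5\sqrt2/8)^{22}<1/12$.

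We define lists $\mathcal W_l$, with repetitions, of $r^28^{22l}$ words of length $2^l$. The list $\mathcal W_0$ contains each letter $r$ times. Given $\mathcal W_l$, place its entries on the vertices of the graph of that size. For each walk of length 22, from an entry $w$ to an entry $w'$, put $ww'$ in $\mathcal W_{l+1}$.

For a uniform walk, the pair $(w,w')$ is exchangeable with uniform marginals. Expanding in an orthonormal basis shows that, for Hilbert-valued functions $F,G$ on the list,

$$
\big|\mathbb E\langle F(w),G(w')\rangle-\langle\mathbb EF,\mathbb EG\rangle\big|\le\tfrac1{12}\big(\mathbb E\|F-\mathbb EF\|^2\ \mathbb E\|G-\mathbb EG\|^2\big)^{1/2}.\tag{5}
$$

Our word is the concatenation of all entries of $\mathcal W_l$, for the least $l$ with $(2r+2)(\sqrt3/2)^l\le\delta$. Its length is $n=r^22^{67l}\le(2r/\delta)^C$.

**An energy inequality.** Write $\mathcal O_w$ for the product of the operators along $w$, from left to right. Set $P_l=\mathbb E_{w\in\mathcal W_l}\mathcal O_w$ and

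$$
D_l(u)^2=\|u\|^2-\|P_l^*u\|^2=\mathbb E\|\mathcal O_w^*u-P_l^*u\|^2 .
$$

We claim that

$$
D_{l+1}(u)^2\ge\tfrac{11}{12}\big(D_l(u)^2+D_l(P_l^*u)^2\big).\tag{6}
$$

This is a form of the spectral approximation property of derandomized squaring (Rozenman and Vadhan, 2005; Ahmadinejad et al., 2023). To prove it, put $P=P_l$, $v=P_{l+1}^*u$ and $D'^2=\|v\|^2-\|Pv\|^2$. The quantity $\mathcal E=\|u\|^2-2\langle P^*u,Pv\rangle+\|v\|^2$ has the two expressions

$$
\mathcal E=D_l(u)^2+D'^2+\|P^*u-Pv\|^2=D_l(u)^2+D_l(P^*u)^2+\|P^{*2}u-v\|^2 .
$$

By (5) and the first expression,

$$
D_{l+1}(u)^2=\|u\|^2-2\,\mathbb E\langle\mathcal O_w^*u,\mathcal O_{w'}v\rangle+\|v\|^2\ge\mathcal E-\tfrac16D_l(u)D'\ge\tfrac{11}{12}\mathcal E .
$$

The second expression now gives (6).

**Centred sums.** Let $f_1,\dots,f_r$ be vectors of norm at most 1 with sum zero. Define $b$ on words by $b(a)=f_a$ and $b(ww')=b(w)+\mathcal O_wb(w')$. We prove by induction that, for uniform $w\in\mathcal W_l$ and all $u$,

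$$
\mathbb E\|b(w)\|^2\le3^l,\qquad|\langle\mathbb Eb(w),u\rangle|\le\tfrac25\,3^{l/2}D_l(u).\tag{7}
$$

Both bounds hold for $l=0$. Assume them at level $l$. Since $D_l(u)\le\|u\|$, we have $\|\mathbb Eb(w)\|\le\frac25 3^{l/2}$. Then (5) gives

$$
\mathbb E\|b(ww')\|^2=2\,\mathbb E\|b(w)\|^2+2\,\mathbb E\langle\mathcal O_w^*b(w),b(w')\rangle\le2\big(1+\tfrac25+\tfrac1{12}\big)3^l\le3^{l+1}.
$$

Next, $\langle\mathbb Eb(ww'),u\rangle=\langle\mathbb Eb(w),u\rangle+\mathbb E\langle\mathcal O_w^*u,b(w')\rangle$. By (5), (7) and then (6), its modulus is at most

$$
3^{l/2}\Big(\tfrac25D_l(u)+\tfrac25D_l(P_l^*u)+\tfrac1{12}D_l(u)\Big)\le3^{l/2}\Big(\tfrac{2\sqrt2}5+\tfrac1{12}\Big)\sqrt{\tfrac{12}{11}}\;D_{l+1}(u).
$$

The numerical factor is below $0.68<\frac25\sqrt3$, which completes the induction.

**Conclusion.** Write $\mathcal O_{[k]}=\mathcal O_{a_1}\cdots\mathcal O_{a_k}$. The triangle inequality over the entries of $\mathcal W_l$, together with (7), gives the first of the bounds

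$$
\Big\|\frac1n\sum_{k=1}^n\mathcal O_{[k-1]}f_{a_k}\Big\|\le\Big(\frac{\sqrt3}2\Big)^l,\qquad
\Big\|\frac1n\sum_{k=1}^n\mathcal O_{[k]}f_{a_k}\Big\|\le\Big(\frac{\sqrt3}2\Big)^l.\tag{8}
$$

Multiplying the second sum by $\mathcal O_{[n]}^*$ turns it into the first sum for the reversed word and the operators $\mathcal O_a^*$. By exchangeability, the lists of reversed words are also built from pairs satisfying (5). So the same proof gives the second bound.

Fix a letter $a$ and a unit vector $f$, and put $\theta_i=\mathbf 1\{i=a\}-1/r$. Apply the first bound in (8) to $f_i=\theta_i\mathcal O_af$ and the second to $f_i=\theta_if$. Both averages contain the term $n^{-1}\sum_{k:a_k=a}\mathcal O_{[k]}f$. Subtracting them yields

$$
\Big\|\mathcal M\mathcal O_af-\frac1n\sum_{k=1}^n\mathcal O_{[k]}f\Big\|\le2r(\sqrt3/2)^l.
$$

The last average differs from $\mathcal Mf$ by at most $2/n\le2(\sqrt3/2)^l$. ∎

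### A.4 Proof of Theorem 3

Translate $q$ so that $U(0)=0$. Then $|\nabla U(q)|\le R|q|$. Write

$$
\tau=mh=\eta^5,\qquad\theta(x)=|p|^2/d,\qquad\omega_E=(E-U)_+ .
$$

Thus $V(E)=c_d\int\omega_E^{d/2}dq$, where $c_d$ is the volume of a ball of radius $\sqrt2$ in $\mathbb R^d$. Put $x_k=\mathrm S_{a_k}\circ\cdots\circ\mathrm S_{a_1}(x)$, and denote time averages over one period by

$$
\langle f\rangle(x)=\frac1n\sum_{k=0}^{n-1}f(x_k).
$$

We begin with two elementary estimates.

**Lemma 8.** *For $E\in[E_0/2,E_2+1]$ and $j\in\{1,2,3\}$, we have $\int\omega_E^{-j}d\nu_E\le(8R^5)^j$. On this interval, $3/E\le V'/V=O(1)$ and $(V'/V)'=O(1)$.*

*Proof.* The set $\{\omega_E>0\}$ lies in the ball of radius $R$, and $\omega_E\ge E/2$ on the ball of radius $\sqrt{E/R}$. Hence

$$
\int\omega_E^{-d/2}d\nu_E\le(2R^3/E^2)^{d/2}\le(8R^5)^{d/2}.
$$

Jensen's inequality gives the first claim, since $j\le d/2$. The others follow from $\omega_E\le E$ and the identities $V'/V=\frac d2\int\omega_E^{-1}d\nu_E$ and $V''/V=\frac d2(\frac d2-1)\int\omega_E^{-2}d\nu_E$. ∎

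**Lemma 9.** *If $\min\{H(x),H(\mathrm Tx)\}\le E_2$, then $H(x_k)=H(x)+O(\kappa)$ for $0\le k\le n$, and*

$$
H(x)-H(\mathrm Tx)=\kappa\langle\theta\rangle(x)+O(\kappa\tau).\tag{9}
$$

*If $H(x)\le E_2+1/2$, then $H(\mathrm S_1x)=H(x)+O(\kappa)$ and $\mathrm S_1x=x+\tau(p,-\nabla U(q))+O(\tau^2)$.*

*Proof.* Suppose that $x$ or $\mathrm T_hx$ has energy at most $E_2+1$. The formulas for $\mathrm T_h$ and its inverse give $x=O(1)$. Taylor's formula then gives

$$
\mathrm T_hx=x+h(p,-\nabla U(q)-\gamma p)+O(h^2),\qquad H(\mathrm T_hx)=H(x)-\gamma h|p|^2+O(h^2).
$$

The maps $g_a$ preserve $H$ and $\theta$, while $nm\gamma h=\kappa/d$ and $nmh^2=\kappa\tau$. By induction from either end of the period, the energy stays below $E_2+1$ and varies by $O(\kappa)$.

During the $m$ steps that follow $x_k$, we have $|p|^2=d\,\theta(x_k)+O(\tau)$. Summing the energy changes gives (9). The last assertion follows by summing over $m$ steps only, using $\gamma\le\tau$ and $h\le\tau$. ∎

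**A substitute for $\log V$.** Divide $[E_0,E_2]$ into intervals $I$ of a common length $\iota\in[\eta^5/2,\eta^5]$, and let $I^+$ be the $\iota$-neighbourhood of $I$. Put $\psi=\lambda+\ell/(2R^2)$, so that $\int\psi\le\Lambda+\epsilon/2$. In each $I$, choose a point $E_I$ at which H2 holds and $\psi(E_I)\le\iota^{-1}\int_I\psi$. Set

$$
\sigma_I=\max\{(V'/V)(E_I)-\psi(E_I),\ 2/E_I\}.
$$

Let $S$ be continuous, with slope $\sigma_I$ on each $I$, and constant on each side of $[E_0,E_2]$.

By Lemma 8, $0\le(V'/V)(E_I)-\sigma_I\le\psi(E_I)$. Therefore $\int_{E_0}^{E_2}|S'-V'/V|\le\Lambda+\epsilon/2+O(\iota)\le\Lambda+\epsilon$. For a suitable additive constant in $S$, we obtain

$$
V\le e^S\le e^{\Lambda+\epsilon}V\quad\text{and}\quad1/E\le S'(E)=O(1)\qquad\text{on }[E_0,E_2].\tag{10}
$$

Put $s=S\circ H$. Lemma 8 and (10) also give

$$
\operatorname{Leb}\{H\in I^+\}=O(\iota)V(E_I),\qquad e^{-s}\le2/V(E_I)\ \text{ on }\{H\in I^+\}.\tag{11}
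$$

For a vector field $v(q)$, define $\mathcal Av=\theta\operatorname{div}v-v\cdot\nabla U$. The next lemma turns H2 into an approximate pointwise bound on the kinetic energy.

**Lemma 10.** *For each $I$, there is a $C^2$ field $v$ whose derivatives of orders $0,1,2$ are $O(\eta^{-4})$, and such that*

$$
\int_{\{H\in I^+\}}(\sigma_I\theta-1-\mathcal Av)_+\,dx=O(\eta^{1/2})\,\iota V(E_I).
$$

*Proof.* If $\sigma_I=2/E_I$, take $v=0$, since $\theta\le H/3\le E_I/2$ on $\{H\in I^+\}$.

Otherwise $\psi(E_I)\le(V'/V)(E_I)$, so $\ell(E_I)=O(1)$. Drop the subscript $E_I$ from $\omega,\nu,u$. Since $\sigma_I\le(V'/V-\lambda)(E_I)$, inequality (4) implies

$$
F:=\sigma_I\omega^{d/2}-\tfrac d2\omega^{d/2-1}\le\operatorname{div}(\omega^{d/2}u).\tag{12}
$$

We truncate and mollify $u$. Let $\zeta$ be a smooth probability density supported in the ball of radius $\eta$, with $\|\nabla^i\zeta\|_1=O(\eta^{-i})$ for $i=1,2$. A product of one-dimensional bumps of width $\eta/\sqrt d$ will do. Set

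$$
\mathsf D=\{\omega\ge2dR^2\eta,\ |u|\le\eta^{-2}\},\qquad v=\omega^{-d/2}\;\zeta*(\mathbf 1_{\mathsf D}\,\omega^{d/2}u),
$$

with $v=0$ outside the support of the convolution.

The function $\omega$ is $R^2$-Lipschitz. So for $q$ in that support, $\omega(q)\ge dR^2\eta$, and $\omega^{d/2}\le2\omega(q)^{d/2}$ within distance $\eta$ of $q$. The $i$-th derivatives of the two factors of $v$ are therefore $O(\eta^{-i})\omega^{-d/2}$ and $O(\eta^{-2-i})\omega^{d/2}$. This proves the derivative bounds.

Convolving (12) with $\zeta$ gives

$$
F-\operatorname{div}(\omega^{d/2}v)\le(F-\zeta*F)+\operatorname{div}\big(\zeta*(\mathbf 1_{\mathsf D^c}\,\omega^{d/2}u)\big).
$$

By Lemma 8, $c_d\|F-\zeta*F\|_1\le c_d\,\eta\|\nabla F\|_1=O(\eta)V(E_I)$. By the same lemma with $j=3$,

$$
\int_{\mathsf D^c}|u|\,d\nu\le\ell(E_I)\,\nu(\omega<2dR^2\eta)^{1/2}+\eta^2\ell(E_I)^2=O(\eta^{3/2}).
$$

Since $\|\nabla\zeta\|_1=O(\eta^{-1})$, we conclude that

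$$
c_d\int\big(F-\operatorname{div}(\omega^{d/2}v)\big)_+dq=O(\eta^{1/2})V(E_I).\tag{13}
$$

On $\{H=E\}$ we have $\theta=2\omega_E/d$. In polar coordinates for $p$, the integral in the statement thus equals $c_d\int_{I^+}\int(G_E)_+\,dq\,dE$, where

$$
G_E=(\sigma_I-\operatorname{div}v)\,\omega_E^{d/2}-\tfrac d2(1-v\cdot\nabla U)\,\omega_E^{d/2-1}.
$$

Here $G_{E_I}=F-\operatorname{div}(\omega^{d/2}v)$, and Lemma 8 gives $c_d\|\partial_EG_E\|_1=O(\eta^{-4})V(E_I)$ on $I^+$. Since $|E-E_I|\le2\eta^5$ there, the claim follows from (13). ∎

We now use Theorem 2 to show that one period rarely lowers $s$ by much more than $\kappa$.

**Lemma 11.** *The function $\Delta=(s-s\circ\mathrm T-\kappa)_+$ satisfies $\Delta=O(\kappa)$ and $\int\Delta\,e^{-s}dx=O(\kappa\eta^{1/2})$.*

*Proof.* *Step 1: increments have small time averages.* A diffeomorphism $\Phi$ with constant Jacobian defines an isometry $\mathcal O_\Phi f=J_\Phi^{1/2}f\circ\Phi$ of $L^2(\mathbb R^{2d})$. Apply Theorem 2 with $\mathcal O_a=\mathcal O_{\mathrm S_a}$. Since $\mathcal O_{[k]}f(x)=e^{-\kappa k/(2n)}f(x_k)$, we have $\|\langle f\rangle-\mathcal Mf\|_2\le\kappa\|f\|_2$.

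For invertible isometries $\mathcal O,\mathcal O'$,

$$
\mathcal M(\mathcal O\mathcal O'-\mathrm I)=\mathcal M(\mathcal O-\mathrm I)\mathcal O'+\mathcal M(\mathcal O'-\mathrm I),\qquad\mathcal M(\mathcal O^{-1}-\mathrm I)=-\mathcal M(\mathcal O-\mathrm I)\mathcal O^{-1}.
$$

Let $\mathsf G$ be the group of cyclic shifts of $p$ with arbitrary sign changes. Each of its elements is a product of at most $3d$ factors $g_2,g_3$, and $g_a=\mathrm S_1^{-1}\circ\mathrm S_a$. Hence $\|\mathcal M(\mathcal O_g-\mathrm I)\|\le6d\delta$ for $g\in\mathsf G$. As $\delta=\kappa=\eta^{10}$, it follows that

$$
\|\langle f\circ\Phi-f\rangle\|_2=O(\eta^{10})\|f\|_2\qquad\text{for }\Phi\in\mathsf G\cup\{\mathrm S_1\}.\tag{14}
$$

*Step 2: the time average of $\mathcal Av$.* Fix $I$, take $v$ from Lemma 10, and set

$$
\chi=\mathbf 1\{H\in I^+\},\qquad f=\chi\;v(q)\cdot p,\qquad\mathcal Bv=p^{\!\top}(\nabla v)\,p-v\cdot\nabla U .
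$$

If $H(x)\in I$, Lemma 9 shows that $\chi=1$ at all the points $x_k$ and $\mathrm S_1x_k$, because $O(\kappa)\le\iota$. By Taylor's formula,

$$
\langle f\circ\mathrm S_1-f\rangle=\tau\langle\mathcal Bv\rangle+O(\tau^2\eta^{-4})\qquad\text{on }\{H\in I\}.
$$

The average of $(gp)(gp)^{\!\top}$ over $g\in\mathsf G$ is $\theta\,\mathrm I_d$, and $\chi$ is $\mathsf G$-invariant. So on the same set,

$$
\langle\mathcal Av\rangle-\langle\mathcal Bv\rangle=\frac1{|\mathsf G|}\sum_{g\in\mathsf G}\big\langle(\chi\mathcal Bv)\circ g-\chi\mathcal Bv\big\rangle .
$$

Both $f$ and $\chi\mathcal Bv$ are $O(\eta^{-4})$ and supported in $\{H\in I^+\}$. Using (14), (11) and the Cauchy–Schwarz inequality, we get

$$
\int_{\{H\in I\}}|\langle\mathcal Av\rangle|\,dx=O\big(\eta^{6}/\tau+\tau\eta^{-4}\big)\,\iota V(E_I)=O(\eta)\,\iota V(E_I).\tag{15}
$$

*Step 3: summing over the intervals.* If $\Delta(x)>0$, then $H(\mathrm Tx)<E_2$ and $H(x)>E_0$. Lemma 9 and (10) then give $\Delta=O(\kappa)$. There are two cases.

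Suppose $H(x)$ and $H(\mathrm Tx)$ lie in the same interval $I$. Then (9) gives, at $x$,

$$
\Delta/\kappa\le\big\langle\chi(\sigma_I\theta-1-\mathcal Av)_+\big\rangle+|\langle\mathcal Av\rangle|+O(\tau).
$$

Averaging a nonnegative function in time multiplies its integral by at most $e^\kappa$. By Lemma 10, (15) and (11), these points contribute $O(\kappa\eta^{1/2})\iota$ to $\int\Delta e^{-s}$. The lengths $\iota$ sum to at most $R$.

Otherwise $H(x)$ is within $O(\kappa)$ of one of the $O(1/\iota)$ endpoints of the partition. By Lemma 8 and (11), such points have $e^{-s}dx$-measure $O(\kappa/\iota)$. They contribute $O(\kappa^2/\iota)=O(\kappa\eta^5)$. ∎

To pass from one period to many, we use a stopping argument of the kind found in the averaging theorems of Anosov and Kasuga (see Lochak and Meunier, 1988). It never compares nearby trajectories, so Lyapunov exponents play no role. Define

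$$
\mathsf Y=\{y:\ s(\mathrm T^{-j}y)\le s(y)+\kappa j+\epsilon\ \text{ for all }j\ge0\},\qquad K_0=\Big\lceil\frac{S(E_2)-S(E_0)}\kappa\Big\rceil .
$$

By (10), $K_0=O(1/\kappa)$, so $K_0\le K/2$.

**Lemma 12.** *For every $E\in[E_0,E_2]$, $\mathsf u_E(\mathsf Y^c)\le\epsilon$.*

*Proof.* For $y\notin\mathsf Y$, let $j^*$ be the first index at which the defining inequality fails. Then $j^*\le K_0$ and $\sum_{j=1}^{j^*}\Delta(\mathrm T^{-j}y)>\epsilon$. Since $\Delta=O(\kappa)$, we also have $s(\mathrm T^{-j}y)\le s(y)+\kappa j+1$ for all $j\le j^*$. Thus

$$
\epsilon\,e^{-s(y)}\mathbf 1_{\mathsf Y^c}(y)\le\sum_{j=1}^{K_0}e^{1+\kappa j}\,(\Delta e^{-s})(\mathrm T^{-j}y).
$$

The map $\mathrm T^{-j}$ has Jacobian $e^{\kappa j}$. Integrating and using Lemma 11 gives

$$
\int_{\mathsf Y^c}e^{-s}\le e\,\epsilon^{-1}K_0\int\Delta e^{-s}=O(\eta^{1/2}).
$$

Finally, (10) gives $\mathsf u_E\le e^{\Lambda+\epsilon}e^{-s}\le2Re^{-s}$. ∎

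*Proof of Theorem 3.* Put $\pi_{\mathsf Y}=\mathbf 1_{\mathsf Y}\int\mathsf u_E\,\alpha(dE)$. Then $\pi_{\mathsf Y}\le\pi$, and $\int\pi_{\mathsf Y}\ge1-2\epsilon$ by Lemma 12. Fix $y$ with $\pi_{\mathsf Y}(y)>0$, so that $y\in\mathsf Y$ and $H(y)\le E_1$. We bound the target mass ahead of $y$ from above, and the proposal mass behind $y$ from below.

Let $E\in[E_0,E_1]$ and $i\ge0$. If $\mathrm T^iy\in\mathsf Y$ and $H(\mathrm T^iy)\le E$, then $s(y)\le S(E)+\kappa i+\epsilon$. By (10), such indices satisfy $e^{-\kappa i}\le e^{\Lambda+2\epsilon}V(E)e^{-s(y)}$. Summing a geometric series and integrating against $\alpha$, whose mass is at most 1, gives

$$
\sum_{i\ge0}\pi_{\mathsf Y}(\mathrm T^iy)\,e^{-\kappa i}\le\frac{e^{\Lambda+2\epsilon}}{1-e^{-\kappa}}\,e^{-s(y)}.\tag{16}
$$

Now let $E\in[E_1/\epsilon,E_2]$. Every $j\ge0$ with $\kappa j<S(E)-s(y)-\epsilon$ satisfies $j\le K_0$ and $H(\mathrm T^{-j}y)<E$. The sum of $e^{\kappa j}$ over these indices is at least $(e^{S(E)-s(y)-\epsilon}-1)/(e^\kappa-1)$. By (10), $e^{s(y)}\le e^{S(E_1)}\le\epsilon e^{S(E)}$ and $e^{S(E)}\ge V(E)$. Integrating against $\alpha'$ gives

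$$
\sum_{j=0}^{K_0}\rho(\mathrm T^{-j}y)\,e^{\kappa j}\ge\frac{(1-\epsilon)(e^{-\epsilon}-\epsilon)}{e^\kappa-1}\,e^{-s(y)}.\tag{17}
$$

Since $\kappa\le\epsilon\le1/20$, the ratio of the right sides of (16) and (17) is at most $B:=(1+8\epsilon)e^\Lambda$.

By (1),

$$
\frac{\widehat Z_x}Z=\sum_{k=0}^K\frac{\pi(\mathrm T^kx)\,e^{-\kappa k}}{\sum_{j=k-K}^k\rho(\mathrm T^jx)\,e^{-\kappa j}} .
$$

Replace $\pi$ by $\pi_{\mathsf Y}$ in this sum, and let $\xi_1$ and $\xi_2$ be its parts with $k\le K/2$ and $k>K/2$. Then $\widehat Z/Z=\xi_1+\xi_2+\xi_3$ with $\xi_3\ge0$, and (2) gives $\mathbb E\xi_3=1-\int\pi_{\mathsf Y}\le2\epsilon$.

In either of $\xi_1,\xi_2$, let $k_0$ be the first index with a nonzero term, if there is one. For every $k\ge k_0$ in the same part, the window $[k-K,k]$ contains $[k_0-K_0,k_0]$. Applying (16) and (17) at $y=\mathrm T^{k_0}x$ shows that $\xi_1\le B$ and $\xi_2\le B$ everywhere.

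(a) We have $\xi_1+\xi_2\le3e^\Lambda$, which gives the first claim. This variable has mean at most 1, hence variance at most $3e^\Lambda$. Together with $\mathbb E|\xi_3-\mathbb E\xi_3|\le4\epsilon$, this gives the second claim.

(b) Every denominator above is at least $\rho(x)$, and $\pi_{\mathsf Y}\le1/V(E_0)$. Therefore

$$
\mathbb E[\xi_2\mathbf 1\{H\le E_2\}]\le\frac{V(E_2)}{V(E_0)}Ke^{-\kappa K/2}\le e^{O(1)}\eta^{-11}e^{-1/(2\eta)}\le\epsilon .
$$

H3 gives $\rho(H>E_2)\le\epsilon$, so $\mathbb E\xi_2\le(1+B)\epsilon\le2.4\epsilon$. By unbiasedness,

$$
\mathbb E|\widehat Z_X/Z-1|=2\,\mathbb E(\widehat Z_X/Z-1)_+\le2(8+2.4+2)\epsilon\le25\epsilon .
$$

(c) Lemma 8 gives $k=O(1/\kappa)\le K$ and $V(2E_0)\ge8V(E_0)$. So there is $E^->E_0$ with $V(E^-)=e^{-2\epsilon}V(E)$. If $y\in\mathsf Y$ and $H(y)<E^-$, then (10) gives

$$
s(\mathrm T^{-k}y)<\log V(E)+\kappa k\le S(E'),
$$

and hence $y\in\mathrm T^k\{H\le E'\}$. By Lemma 12, the sets $\mathrm T^k\{H\le E'\}$ and $\{H\le E\}$ share a volume of at least $(1-\epsilon)e^{-2\epsilon}V(E)$. Each has volume at most $e^\kappa V(E)$. Their uniform laws are thus at distance at most $1-(1-\epsilon)e^{-3\epsilon}\le4\epsilon$. ∎

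### A.5 Proof of Theorem 4

Put $W=\widehat Z/Z$ and $\tilde\pi=W\rho$. By (2), $\tilde\pi Q=\pi$. Hence $\|\rho Q-\pi\|_{\rm TV}\le\frac12\int|W-1|\rho$, and (a) follows from Theorem 3(b).

For (b), put $W'=\min(W,6e^\Lambda)$. Theorem 3(a) gives

$$
\rho(W\ne W')\le\frac{2\epsilon}{3e^\Lambda},\qquad\int W'\rho\ge1-2\epsilon .
$$

So the density $\tilde\pi'\propto W'\rho$ is within $2\epsilon$ of $\tilde\pi$, and $\tilde\pi'/\rho\le7e^\Lambda$.

Run the same resampling chain with weights $W'$. Its kernel $P'$ preserves $\tilde\pi'$ and satisfies the standard minorization for bounded weights (Andrieu et al., 2018; Thin et al., 2021, Appendix A.6):

$$
P'(y,\cdot)\ge\frac{N-1}{2\sup(\tilde\pi'/\rho)+N-2}\,\tilde\pi'\ge\tfrac12\tilde\pi'.
$$

After $t$ steps, it is within $2^{-t}$ of $\tilde\pi'$. The two chains can be coupled to agree unless $W\ne W'$ at one of the draws from $\rho$, including $Y_0$. There are at most $15te^\Lambda$ draws, so this has probability at most $10t\epsilon$. Adding the three errors and applying $Q$ proves (b). ∎

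### A.6 Proofs for Section 4

*Proof of Lemma 5.* Let $g=\partial_E\log\nu_E=d/(2\omega_E)-V'/V$, and let $\bar g$ be its conditional expectation under $\nu_E$ given the partition. On a cell $\mathsf C$, we have $\bar g=\partial_E\log\nu_E(\mathsf C)\ge-\lambda(E)$. Since $\bar g$ has mean zero, $\lambda(E)\ge0$.

Lemma 8 gives $\|g-\bar g\|_{L^2(\nu_E)}\le4R^6$. The Poincaré inequalities then give, for $f\in C_c^\infty$,

$$
\Big|\int f(g-\bar g)\,d\nu_E\Big|\le4R^6\sqrt A\;\|\nabla f\|_{L^2(\nu_E)}.
$$

By the Riesz theorem, the integral equals $\int\nabla f\cdot u\,d\nu_E$ for some $u$ of norm at most $4R^6\sqrt A$. This says that $\partial_E\nu_E+\operatorname{div}(\nu_Eu)=\bar g\,\nu_E$. ∎

Both corollaries use the following way of checking H3. Write $\mu_b\propto e^{-bH}$.

**Lemma 13.** *Let $6\le d\le M$ and $\min U=0$. Suppose that $U$ grows quadratically, has bounded Hessian, and satisfies $U\le q\cdot\nabla U+4M^2$. Let $\beta\le\epsilon^3/(80M^2)$. If $\pi\ge(1-\epsilon/2)\mu_1$ and $\rho\ge(1-\epsilon/2)\mu_\beta$, then H3 holds with*

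$$
E_0=\epsilon/4,\qquad E_1=20M^2/\epsilon,\qquad E_2=E_1/\beta .
$$

*Proof.* We have $\mu_b=\int\mathsf u_E\,\alpha_b(dE)$, where $\alpha_b(dE)\propto e^{-bE}V(E)\,dE$. Since $V$ is nondecreasing, $\alpha_b$ stochastically dominates the exponential law of rate $b$. For $b\le1$, its mean is

$$
\mu_b(H)+1/b\le(2d+1)/b+4M^2\le5M^2/b,
$$

because $\mu_b(x\cdot\nabla H)=2d/b$. Hence $\alpha_b$ gives mass at least $1-\epsilon/2$ to $[E_0/b,E_1/b]$. Apply this with $b=1$ and $b=\beta$, and note that $E_0/\beta\ge E_1/\epsilon$. ∎

*Proof of Corollary 6.* The map $(a,b)\mapsto b+\varphi(a-b)$ is convex, nondecreasing in each argument, and at least $\max(a,b)$. So $U$ is convex and $U\ge U_*$. From $0\le U_*\le M|q|^2/2$ we get

$$
0\le U-U_\infty\le A,\qquad U=U_*\ \text{ for }|q|\le2M(d+1)/\epsilon .
$$

The factor $\varphi''(U_*-U_\infty)$ vanishes unless $M|q|^2\le2A+2$. Thus $\|\nabla^2U\|\le(M/\epsilon)^C$.

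Convexity gives $|q|\le M(U_*(q)+1)$ and $\pi(U_*)\le\pi(q\cdot\nabla U_*)=d$. By Markov's inequality, $\pi(U\ne U_*)\le\epsilon/2$, and hence $\pi\ge(1-\epsilon/2)\mu_1$. Also $\rho\ge e^{-\beta A}\mu_\beta\ge(1-\epsilon/2)\mu_\beta$. Lemma 13 now gives H3.

Since $U\ge U_\infty$, H1 holds with some $R_0\le(M/\epsilon)^C$ in place of $R$. For $E\le E_2$, the measure $\nu_E$ is log-concave and supported in a ball of radius $R_0$. Such a measure has Poincaré constant at most $CR_0^2$ (Bobkov, 1999). Lemma 5, with a single cell, gives H2 with $\Lambda=0$ when $R$ is a large enough fixed power of $R_0$. Apply Theorems 3(b) and 4(a). ∎

*Proof of Corollary 7.* Adding a constant to $U$ changes neither $\mathrm T$ nor $\widehat Z/Z$, so assume $\min U=0$. Differentiating the mixture gives $|\nabla U(q)-q|\le M$ and $\|\nabla^2U\|\le M^2$. Any minimizer has norm at most $M$, so

$$
\big|U(q)-|q|^2/2\big|\le M|q|+2M^2 .
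$$

Consequently $U\le q\cdot\nabla U+4M^2$, and $\big|H-|x|^2/2\big|\le t|x|^2/2+3M^2/t$ for $0<t<1$.

Take $t=\epsilon/(16d)$, $\beta=\epsilon^3/(400M^3)$ and $\rho\propto e^{-\beta(1-t)|x|^2/2}$. Then

$$
\mu_\beta\le e^{6\beta M^2/t}\Big(\frac{1+t}{1-t}\Big)^d\rho\le e^{\epsilon/2}\rho .
$$

Lemma 13 gives H3, and H1 holds with some integer $R_0\le(M/\epsilon)^C$.

It remains to check H2. Decompose $q=(y,z)$ along the subspace and its orthogonal complement. Then $U=U_1(y)+|z|^2/2$ with $\min U_1=0$. Take $u_E=(0,z)/(2E)$, so that $|u_E|\le(2E)^{-1/2}$ on the support of $\nu_E$. On this support, $E-|z|^2/2\ge\omega_E$, and therefore

$$
\partial_E\omega_E^{d/2}+\operatorname{div}(\omega_E^{d/2}u_E)=\frac d2\omega_E^{d/2-1}\Big(1-\frac{|z|^2}{2E}\Big)+\frac{d-j}{2E}\omega_E^{d/2}\ge\frac{d-j/2}E\,\omega_E^{d/2}.
$$

So (4) holds with $\lambda=V'/V-(d-j/2)/E$. Integrating out $(z,p)$ shows that $\lambda=(\log\Gamma)'\ge0$, where

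$$
\Gamma(E)=\int_{\mathbb R^j}\big(1-U_1(y)/E\big)_+^{d-j/2}\,dy .
$$

At $E_2$, the integrand is at most 1 and is supported in a ball of radius $R_0$. At $E_0$, it is at least $1/2$ on a ball of radius $(E_0/(dR_0))^{1/2}\ge R_0^{-3/2}$. Hence $e^\Lambda=\Gamma(E_2)/\Gamma(E_0)\le2R_0^{3j}$, and H2 holds with $R=R_0^{3j+3}$. Theorem 3(a), with $N=\lceil3R/\epsilon^2\rceil$, completes the proof. ∎
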